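# Strong Duality for Quadratic Integer Programs: One Finite Certificate for All Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pure integer programs with an integral $m\times n$ constraint matrix $G$ and an integral, possibly indefinite, quadratic matrix $Q$, as the right-hand side and the linear objective vary. We introduce a dual whose solutions are finite trees built from rounding and taking minima. Each finite bound at a leaf is proved by a sum-of-products identity, and dual feasibility is checked by linear programming. We prove that a single tree has no duality gap for any integral right-hand side and any linear objective, without assuming convexity or boundedness. For fixed $n$ it is constructed in polynomial time and has $O((m+n)^nL^n)$ roundings, where $L$ bounds the bit length of the entries of $G$ and $Q$. We show that $\Omega(L^{n-1})$ roundings can be necessary, and $\Omega(L^{\lfloor n/2\rfloor})$ even for one instance. For bounded feasible regions and a fixed objective, we also obtain a convex strong dual whose feasible set does not depend on the right-hand side.

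## 1 Introduction

This paper concerns the parameterized quadratic integer program (QIP)

$$(PQIP):\qquad z(\beta,c)=\sup\{f(x)\mid x\in S(\beta)\},\qquad f(x)=\tfrac12x^TQx+c^Tx, \tag{1}$$

where $S(\beta)=S_{LP}(\beta)\cap\mathbb Z^n$ and $S_{LP}(\beta)=\{x\in\mathbb R^n_+\mid Gx\le\beta\}$. Two assumptions are in force throughout.

**A1** The matrices $G\in\mathbb Z^{m\times n}$ and $Q\in\mathbb Z^{n\times n}$ are given, and $Q$ is symmetric.

**A2** The parameters range over all $\beta\in\mathbb Z^m$ and $c\in\mathbb R^n$.

The matrix $Q$ may be indefinite, and $z$ may take the values $\pm\infty$. Let $L$ be a positive integer such that all entries of $G$ and $Q$ have absolute value at most $2^L$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$.

Özaltın, Prokopyev and Schaefer [22] reduce two-stage QIPs with stochastic right-hand sides to two value functions of the form (1). They examine how much of the theory of linear value functions extends to this setting. They find that superadditivity can fail, and they recover complementary slackness only in the form of inequalities. Their algorithms tabulate the value functions, and they identify the size of the tables as the main limitation.

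In the linear case these matters are settled by duality. One finite expression in floors and minima proves the optimal value for every feasible right-hand side [5]. Our purpose is to establish a counterpart for indefinite quadratic objectives. We prove the following.

1. For every $G$ and $Q$, one finite certificate proves the exact value of (1) for all $(\beta,c)$. For fixed $n$ it has polynomial size and is found in polynomial time (Theorem 4.1).
2. One finite list of rounded squares, imposed as constraints, closes the gap of the continuous relaxation for all $(\beta,c)$ (Corollary 6.1). If the feasible regions are bounded and $c$ is fixed, this yields a copositive strong dual whose feasible set is independent of $\beta$ (Theorem 6.1).
3. For fixed $n$ and $m=2n$, the number of roundings in our certificate is within a factor $O(L)$ of the worst-case optimum. A single indefinite instance can require $\Omega(L^{\lfloor n/2\rfloor})$ roundings (Theorem 7.1).

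Section 2 discusses earlier work. Section 3 shows that the direct extension of superadditive duality has a gap. Section 4 defines the dual and states the main theorem, which Section 5 proves. Sections 6 and 7 contain consequences and lower bounds, and Section 8 concludes.

## 2 Literature Review

Our results connect integer programming duality with algorithms in fixed dimension. We discuss the two subjects in turn.

### 2.1 Integer Programming Duality

Blair and Jeroslow [5] identify linear value functions with Gomory functions. Wolsey [25] derives price functions from cutting planes and from branch-and-bound trees. Kong et al. [17] apply superadditive duality to two-stage linear integer programs. Strong duals for convex problems are given by Morán et al. [21] and Baes et al. [2].

For nonconvex objectives, Burer [7] gives an exact completely positive formulation of mixed-binary quadratic programs. Cifuentes et al. [9] study its dual and use it for sensitivity analysis. General integer variables can be handled there by binary expansion, but this requires bounds on the variables, and the formulation grows with the right-hand side. Quadratic split inequalities are studied by Burer and Letchford [8] and Buchheim and Traversi [6]. Dey et al. [12] and Wei et al. [24] investigate Chvátal–Gomory rounding of quadratic inequalities.

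The format of our dual combines Wolsey's tree-based price functions, branching on general integral directions [4, 19], and the products of constraints used by Sherali and Adams [23]. To our knowledge, it was not known that one finite object of this kind is exact for all right-hand sides of an indefinite QIP.

### 2.2 Algorithms in Fixed Dimension

Lenstra [19] solves linear integer programs in fixed dimension in polynomial time. Kannan [16] and Eisenbrand and Shmonin [13] show that polynomially many branching directions suffice when the right-hand side varies.

Lokshtanov [20] proves that QIPs are fixed-parameter tractable in the number of variables and the largest matrix entry. Ari and Hildebrand [1] solve bounded QIPs in fixed dimension in polynomial time using covers by parallelepipeds. Del Pia [11] describes the further results for unbounded and mixed-integer problems, including an algorithm of Wei, and treats two-stage problems with continuous recourse. Herrmann [15] proves W[1]-hardness in the number of variables. Theorem 4.1 implies that $z(\beta,c)$ is computable in polynomial time for fixed $n$ and rational $c$, but we do not claim that consequence as new.

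We borrow three ideas from this literature. Grouping points by the binary magnitude of their slacks comes from [10, 14]. Bounding the gradient through local integer moves appears in [20]. Totally real number fields are used for lower bounds on integer hulls in [3]. Our main new step, Proposition 5.1, locates the *fractional* points that are better than every integer solution. These are the points that a dual certificate must exclude.

## 3 Rounding and Superadditivity

We recall the linear theorem and then show what prevents its direct extension.

### 3.1 Linear Objectives

A *Gomory function* is built from rational linear functions by finitely many sums, nonnegative rational multiples, floors and minima. Every such function is superadditive.

**Theorem 3.1** *[5] Let $Q=\mathbf 0$, let $c$ be rational, and suppose $z(\mathbf 0,c)=0$. There is a Gomory function $F$ with $F(\beta)=z(\beta,c)$ whenever $S(\beta)\neq\emptyset$.*

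The function $F$ also certifies the bound that it gives. By superadditivity, it suffices to check that $F(g_j)\ge c_j$ for each column $g_j$ of $G$ and that $F$ is nonnegative on the unit vectors.

### 3.2 Quadratic Objectives

One could try to treat the products $x_ix_j$ as new integer variables and apply the linear theory. Let $\mathcal C$ be the smallest set of polynomials of degree at most two with the following properties.

- It contains every such polynomial that is nonnegative on $\operatorname{conv}S(\beta)$.
- It is closed under nonnegative combinations.
- If $p$ is integer-valued on $\mathbb Z^n$, $\gamma\in\mathbb R$ and $p-\gamma\in\mathcal C$, then $p-\lceil\gamma\rceil\in\mathcal C$.

Thus $\mathcal C$ allows any number of Chvátal–Gomory rounds, starting from the exact continuous quadratic hull of $\operatorname{conv}S(\beta)$.

**Proposition 3.1** *There is a feasible bounded instance with $n=2$ in which $t-f\notin\mathcal C$ for all $t<z(\beta,c)+1$.*

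Proof: Consider

$$\max\{x_1^2-4x_1-3x_2^2+6x_2\mid x_2\le2,\ -2x_1+x_2\le0,\ 2x_1+x_2\le8,\ x\in\mathbb Z_+^2\}.$$

Enumeration gives $z=0$. For a polynomial $p$ of degree at most two, set

$$\mathcal E(p)=\tfrac12p(2-\sqrt2,1)+\tfrac12p(2+\sqrt2,1)=p(1,1)-p(2,1)+p(3,1).$$

Both points $(2\pm\sqrt2,1)$ lie in $\operatorname{conv}S(\beta)=\operatorname{conv}\{(0,0),(4,0),(3,2),(1,2)\}$. Moreover, $\mathcal E(1)=1$, and $\mathcal E(p)$ is an integer when $p$ is integer-valued. Hence $\mathcal E\ge0$ on $\mathcal C$. The claim follows from $\mathcal E(f)=1$. ∎

We will keep the floor and minimum operations, but use them to distinguish cases.

## 4 A Dual Formulation

A *rounding term* is an expression $\theta_k=\lfloor\ell_k(\beta,c)\rfloor$, where $\ell_k$ is a rational affine function. Given a finite vector $\theta$ of such terms, a *form* is a rational affine function of $(x,\beta,c,\theta)$.

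**Definition 4.1** *A certificate for $(G,Q)$ is a finite rooted tree with a system of linear inequalities at each node. The root has the system $x\ge0$, $Gx\le\beta$. The children of a node inherit its system and extend it by one of two rules.*

- *(R) Rounding. Choose $\pi\in\mathbb Z^n$ and a rounding term $\theta_k$. One child adds $\pi^Tx\le\theta_k$, and the other adds $\pi^Tx\ge\theta_k+1$.*
- *(M) Minimum. Choose forms $h_1,\dots,h_p$. Child $j$ adds $h_j<h_i$ for $i<j$ and $h_j\le h_i$ for $i>j$.*

*Each leaf $\nu$ has a label $F_\nu$. This is either $+\infty$, or a polynomial in $(\beta,c,\theta)$ of degree at most two together with a polynomial identity*

$$F_\nu-f=\sum_j\alpha_j\gamma_j. \tag{2}$$

*Here $\alpha_j$ and $\gamma_j$ are forms that are nonnegative on all solutions of the system at $\nu$. In (2) and in this condition, $x,\beta,c,\theta$ are regarded as independent real variables.*

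Whether a given tree is a certificate can be checked in polynomial time, in any dimension, by comparing coefficients and solving linear programs. Applying (M) to the pair $h,0$ separates $h\le0$ from $h>0$. We call this a *sign test*.

The distinct pairs $(\pi,\theta_k)$ used in (R) are the *roundings* of the certificate. For given $(\beta,c)$, each rounding omits the open *strip* $\{x\mid\theta_k<\pi^Tx<\theta_k+1\}$, which contains no integer point.

Now fix $(\beta,c)$ and give the rounding terms their values. Call a leaf *active* if its system has a real solution $x$. The *price function* of a certificate $\mathcal T$ is

$$F_{\mathcal T}(\beta,c)=\max\{F_\nu(\beta,c,\theta)\mid\nu\text{ is active}\},$$

with $\max\emptyset=-\infty$. The dual of $(PQIP)$ is to minimize $F_{\mathcal T}(\beta,c)$ over all certificates.

**Proposition 4.1** *If $x\in S_{LP}(\beta)$ lies in none of the strips of $\mathcal T$, then $f(x)\le F_{\mathcal T}(\beta,c)$. In particular, $z\le F_{\mathcal T}$.*

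Proof: Starting at the root, $x$ satisfies the system of one child at every branching. It therefore reaches a leaf $\nu$, which is active. By (2), $f(x)\le F_\nu$. ∎

We call $\mathcal T$ *exact* if $F_{\mathcal T}(\beta,c)=z(\beta,c)$ for all $\beta\in\mathbb Z^m$ and $c\in\mathbb R^n$, including when $z$ is infinite.

**Theorem 4.1** *Every pair $(G,Q)$ satisfying **A1** has an exact certificate with $O((m+n)^nL^n)$ roundings and $O((m+n)^{3n}L^n)$ nodes, in which each identity (2) has at most $n$ products. For fixed $n$, it can be constructed in time polynomial in $m$ and $L$.*

**Remark 4.1** The value function of $\max\{3x-x^2\mid x\le\beta,\ x\in\mathbb Z_+\}$ is not superadditive [22]. With $c=3$ held fixed, three leaves determine it. On $\beta\le0$, use $0-f=(-x)(3-x)$. On $\beta>0$, branch into $x\le1$ and $x\ge2$, and use $2-f=(1-x)(2-x)$ and $2-f=(x-1)(x-2)$, respectively.

## 5 Constructing an Exact Certificate

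The construction has two phases. The first uses rounding to remove every real point whose objective value exceeds $z(\beta,c)$. The second proves the bound on the remaining polyhedra.

For a symmetric matrix $M$, write $M[d]=d^TMd$. Put

$$\varepsilon=\frac1{8n},\qquad\eta=2^{-n-2}\varepsilon,\qquad\kappa=2^n/\eta.$$

The *size* of rational data is their binary encoding length. For fixed $n$, Gaussian elimination, the Hermite normal form with its unimodular transformation, and LLL reduction run in polynomial time and have output size linear in the input size. For the first two, this holds because they take a bounded number of arithmetic and extended gcd operations. For LLL reduction it follows from [18, (1.12)] and Cramer's rule.

### 5.1 Two Lemmas on Lattices

In this subsection, $U\neq\{0\}$ is a rational subspace of $\mathbb R^n$ and $\Lambda=U\cap\mathbb Z^n$ is given by a basis. The first lemma is a standard consequence of basis reduction.

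**Lemma 5.1** *Let $M$ be rational, symmetric and positive semidefinite on $U$. One can compute either*

1. *a basis $e_1,\dots,e_r$ of $\Lambda$ with $M[e_j]\le\varepsilon^2$ for all $j$, or*
2. *a rational $u\in U$ with $M[\eta u]\le1/8$ and $\{u^TMd\mid d\in\Lambda\}=\mathbb Z$.*

Proof: Extend a basis of $\{d\in\Lambda\mid M[d]=0\}$ to a basis of $\Lambda$. The form $M$ is positive definite on the span of the added vectors. Replace them by a basis $w_1,\dots,w_p$ of the lattice they generate that is LLL-reduced with respect to $M$. If $M[w_j]\le\varepsilon^2$ for all $j$, we have outcome 1.

Otherwise, let $w^*$ be the component of $w_p$ that is $M$-orthogonal to $w_1,\dots,w_{p-1}$. A reduced basis satisfies $M[w_j]\le2^{p-1}M[w^*]$ for all $j$ [18, (1.7)], so $M[w^*]>2^{-n}\varepsilon^2$. Set $u=w^*/M[w^*]$. The function $d\mapsto u^TMd$ equals $1$ at $w_p$ and vanishes at all other basis vectors of $\Lambda$. Finally, $M[\eta u]<2^n\eta^2/\varepsilon^2\le1/8$. ∎

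Let $N\succeq0$ and $H$ be symmetric matrices. An *improving step* for a pair $(x,g)\in\mathbb R^n\times\mathbb R^n$ is a vector $d$ such that

$$x+d\in\mathbb Z^n,\qquad N[d]\le1,\qquad g^Td-\tfrac12H[d]\ge0.$$

Later we take $H=-Q$ and $g=\nabla f(x)$, and $N$ measures a step against the slacks at $x$.

**Lemma 5.2** *Suppose $x+U$ contains an integer point. Let $e_1,\dots,e_r$ be a basis of $\Lambda$ with $N[e_j]\le2\varepsilon^2$, and let $d_0\in U$ satisfy $N[d_0]\le1/4$. If*

$$|g^Td_0|-\tfrac12H[d_0]\ \ge\ \tfrac18\sum_j\max\{H[e_j],0\}, \tag{3}$$

*then $(x,g)$ has an improving step $d$ with $\|d\|_\infty\le\|d_0\|_\infty+\sum_j\|e_j\|_\infty$.*

Proof: Changing the sign of $d_0$ if necessary, assume $g^Td_0\ge0$. Write $x+d_0=y+\sum_j\lambda_je_j$ with $y\in\mathbb Z^n$ and $0\le\lambda_j<1$. Let $\xi_j$ be independent Bernoulli variables with means $\lambda_j$, and put

$$d=d_0+\sum_j(\xi_j-\lambda_j)e_j.$$

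Every outcome has $x+d\in\mathbb Z^n$, obeys the stated norm bound, and satisfies $\sqrt{N[d]}\le\frac12+\sqrt2\,n\varepsilon\le1$. The expectation of $g^Td-\frac12H[d]$ is

$$g^Td_0-\tfrac12H[d_0]-\tfrac12\sum_j\lambda_j(1-\lambda_j)H[e_j].$$

This is nonnegative by (3), so some outcome is an improving step. ∎

### 5.2 Finding the Branching Directions

The next algorithm receives a rational $N\succeq0$ and an integral symmetric $H$. It does not receive $x$ or $g$, which is why its output serves all parameters. It increases $t$ until the form $N+tH$ supplies a branching direction, or until negative curvature of $H$ makes further branching unnecessary.

**Algorithm 1.** *The Direction Algorithm.*

**Step 0:** Set $k\leftarrow0$.

**Step 1:** Let $U=\{d\mid\pi_j^Td=0,\ j=1,\dots,k\}$ and $\Lambda=U\cap\mathbb Z^n$. If $U=\{0\}$, stop. Otherwise apply Lemma 5.1 to $N$.

- (1a) If it returns $u$, set $t\leftarrow0$ and go to Step 4.
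- (1b) If it returns a basis $(e_j)$ and the form $H$ vanishes on $U$, set $d_0\leftarrow0$ and stop.
- (1c) Otherwise keep the basis $(e_j)$. Let $t$ be the largest of $1,\frac12,\frac14,\dots$ with $tH[e_j]\le2\varepsilon^2$ for all $j$.

**Step 2:** If $N+2tH$ is positive semidefinite on $U$, go to Step 3. Otherwise find $d_0\in U$ with $(N+2tH)[d_0]<0$. Scale it by a power of two so that $\frac1{32}\le-tH[d_0]\le\frac18$, and stop.

**Step 3:** Apply Lemma 5.1 to $M=N+tH$.

- (3a) If it returns a basis, replace $(e_j)$ by that basis, double $t$, and go to Step 2.
- (3b) If it returns $u$, keep the current $(e_j)$, set $d_0\leftarrow\eta u$, and go to Step 4.

**Step 4:** Find $\mu_1,\dots,\mu_k\in[0,1)$ such that $\pi_{k+1}=(N+tH)u+\sum_j\mu_j\pi_j$ is integral. Set

$$u_{k+1}=u+\sum_j\mu_ju_j,\qquad v_{k+1}=tu+\sum_j\mu_jv_j.$$

Set $k\leftarrow k+1$ and go to Step 1.

Let $R$ be the least positive integer that bounds $\|d_0\|_\infty+\sum_j\|e_j\|_\infty$ for all the vectors $d_0$ selected, each taken with its current basis.

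**Proposition 5.1** *For fixed $n$, the Direction Algorithm runs in polynomial time. It returns at most $n$ triples $(\pi_k,u_k,v_k)$ with*

$$\pi_k=Nu_k+Hv_k\in\mathbb Z^n,\qquad N[u_k]\le\kappa^2. \tag{4}$$

*These triples and $R$ have size linear in the size of $(N,H)$. If a pair $(x,g)$ has no improving step with $\|d\|_\infty\le R$, then for some $k$,*

$$\pi_k^Tx\notin\mathbb Z\qquad\text{and}\qquad|v_k^Tg|\le\kappa. \tag{5}$$

Proof: *The inner loop.* In Step 3, both $N$ and $N+2tH$ are positive semidefinite on $U$. Therefore, on $U$,

$$0\preceq N\preceq2M,\qquad-M\preceq tH\preceq M. \tag{6}$$

In particular, Lemma 5.1 applies to $M$. Whenever Step 2 is entered,

$$N[e_j]\le2\varepsilon^2,\qquad tH[e_j]\le2\varepsilon^2\qquad\text{for all }j. \tag{7}$$

This holds after (1c) by construction, and after (3a) by (6).

If Step 3 returns a basis, then polarization and (6) give

$$|t\,e_i^THe_j|\le\tfrac12(M[e_i]+M[e_j])\le\varepsilon^2$$

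for that basis. The numbers $e_i^THe_j$ are integers and are not all zero, so $t\le\varepsilon^2$ before it is doubled. Thus $t$ never exceeds $1$. The loop ends after a number of passes linear in the size of the initial $t$.

*Step 4.* We show inductively that $x\mapsto(\pi_1^Tx,\dots,\pi_k^Tx)$ maps $\mathbb Z^n$ onto $\mathbb Z^k$. The vector $w=(N+tH)u$, viewed as a linear function, maps $\Lambda$ onto $\mathbb Z$. Since $\Lambda$ is a direct summand of $\mathbb Z^n$, some integral vector agrees with $w$ on $U$. It differs from $w$ by a rational combination of $\pi_1,\dots,\pi_k$. Removing the integer parts of the coefficients gives $\pi_{k+1}$. Because $\pi_{k+1}$ maps $\Lambda$ onto $\mathbb Z$, surjectivity is preserved.

Hence Step 4 is executed at most $n$ times. Surjectivity also shows that $x+U$ contains an integer point whenever $\pi_1^Tx,\dots,\pi_k^Tx$ are integers.

The identity in (4) follows by induction. Lemma 5.1, together with (6) when $t>0$, gives $N[\eta u]\le1/4$. The triangle inequality then yields $\sqrt{N[u_k]}\le2^{k-1}/\eta\le\kappa$.

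For each $k$, start every call of Lemma 5.1 from the same basis of $\Lambda$. Sizes then do not accumulate in the inner loop, and they grow by at most a constant factor from one $k$ to the next. This proves the claims on size and time.

*Proof of (5).* Suppose $(x,g)$ has no improving step with $\|d\|_\infty\le R$. Consider a round $k$ of the algorithm for which $\pi_1^Tx,\dots,\pi_k^Tx$ are integers. We claim that the algorithm does not stop in this round.

- If $U=\{0\}$, then $x$ is integral and $d=0$ is an improving step.
- In (1b), both sides of (3) are zero, so Lemma 5.2 gives an improving step.
- In Step 2, we have $N[d_0]<-2tH[d_0]\le1/4$. The left side of (3) is at least $1/(64t)$. By (7), the right side is at most $n\varepsilon^2/(4t)\le1/(256t)$. Lemma 5.2 applies again.

Each case is a contradiction, so the round reaches Step 4. There we have

$$|t\,u^Tg|\le1/\eta. \tag{8}$$

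This is clear after (1a). After (3b), relation (6) gives $N[d_0]\le1/4$ and $tH[d_0]\le1/8$. Inequality (3) must fail, so $t|g^Td_0|<\frac1{16}+\frac1{256}$, which implies (8).

Since the algorithm does stop, there is a first index $k$ with $\pi_k^Tx\notin\mathbb Z$. Inequality (8) holds in each of the rounds that produced $\pi_1,\dots,\pi_k$. By induction, $|v_j^Tg|\le2^{j-1}/\eta$ for $j\le k$, and (5) follows. ∎

### 5.3 Certificates for Continuous Problems

The second phase is a Fourier–Motzkin type of elimination that records the gain in the objective at each step. Here $\omega$ denotes a vector of real parameters.

**Lemma 5.3** *Let $x\in\mathbb R^r$ with $r\le n$. Let $h_1,\dots,h_p$ be rational affine functions of $(x,\omega)$ that include $x_1,\dots,x_r$. Let $f(x,\omega)$ be a rational polynomial of degree at most two, and set*

$$f^*(\omega)=\sup\{f(x,\omega)\mid h_i(x,\omega)\ge0,\ i=1,\dots,p\}.$$

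*There is a tree with root system $h\ge0$ and $O(p^{2r})$ nodes that uses only rule (M). Its leaves are labeled as in Definition 4.1, with at most $r$ products each. Whenever leaf $\nu$ has a solution at $\omega$, its label satisfies $F_\nu(\omega)\le f^*(\omega)$. For fixed $n$, the tree is found in polynomial time.*

Proof: If $r=0$, use one leaf with label $f$. Otherwise write $x=(y,t)$ with $t$ scalar, and write $f=at^2+bt+e$. Here $a$ is constant, $b$ is affine in $(y,\omega)$, and $e$ does not depend on $t$.

Use (M) to select the largest lower bound $l(y,\omega)$ on $t$, and the smallest upper bound $u(y,\omega)$ if there is one. At every solution of the resulting node, the values of $t$ that are feasible for $h\ge0$ form the nonempty interval $[l,u]$ or $[l,\infty)$. At most two sign tests now reveal either unboundedness or an affine maximizer $\tau(y,\omega)$ on this interval.

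- If $a<0$, then $\tau$ is the point of the interval closest to $-b/(2a)$.
- If $a\ge0$ and $u$ exists, then $\tau=u$ when $a(u+l)+b>0$, and $\tau=l$ otherwise.
- If $a\ge0$ and there is no upper bound, then $f$ is unbounded when $a>0$ or $b>0$, and $\tau=l$ otherwise.

Label each unbounded case $+\infty$. If such a leaf has a solution at $\omega$, then $f^*(\omega)=+\infty$, as required.

In the other cases,

$$f(y,\tau,\omega)-f(y,t,\omega)=\alpha\gamma,\qquad\alpha=\tau-t,\quad\gamma=a(\tau+t)+b, \tag{9}$$

and $\alpha\gamma\ge0$ on the node. Apply a sign test to $\alpha+\gamma$. On one child both factors are nonnegative. On the other both are nonpositive, and we negate them.

Below each child, attach the tree obtained by induction for the objective $f(y,\tau,\omega)$ and the $p$ constraints $h_i(y,\tau,\omega)\ge0$. These constraints hold on the child and include $y\ge0$. The reduced problem has value at most $f^*(\omega)$. Adding (9) to the identity at each of its finite leaves gives (2). Each eliminated variable multiplies the number of nodes by $O(p^2)$. ∎

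### 5.4 The Complete Construction

Write the constraints $Gx\le\beta$, $-x\le0$ as $a_i^Tx\le b_i$ for $i=1,\dots,m+n$. The vectors $a_i$ span $\mathbb R^n$. Define the forms

$$\sigma_i=b_i-a_i^Tx+1,$$

which are at least $1$ on $S_{LP}(\beta)$. For a set $I$ of at most $n$ rows and numbers $s_i\in\{1,2,4,\dots\}$, let

$$N=4^n\sum_{i\in I}\frac{a_ia_i^T}{s_i^2},\qquad H=-Q. \tag{10}$$

If $\lambda\ge L$ and $s_i\le2^\lambda$ for all $i\in I$, then $(N,H)$ has size $O(\lambda)$. By Proposition 5.1, there is an integer $C\ge2$, depending only on $n$, such that the associated $R$ satisfies

$$2^n\,n\,2^LR\le2^{C\lambda}. \tag{11}$$

Set $\lambda_j=C^jL$ for $j=0,\dots,n+1$, and let $\bar\kappa$ be the integer $(2^{n+1}n+1)\kappa$.

**Algorithm 2.** *The Certificate Algorithm.* Each step is applied to every current leaf.

**Step 1: (Rows)** For $k=1,\dots,n$, choose a nonzero rational vector $w_k$ orthogonal to $a_{i_1},\dots,a_{i_{k-1}}$. Apply (M) to the forms $\sigma_i/|a_i^Tw_k|$ with $a_i^Tw_k\ne0$, and let $i_k$ be the minimizing index. Put $B=\{i_1,\dots,i_n\}$.

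**Step 2: (Scales)** For each $i\in B$, use sign tests to place $\sigma_i$ in one of the intervals $[2^e,2^{e+1})$, $e=0,\dots,\lambda_{n+1}-1$, or in $[2^{\lambda_{n+1}},\infty)$.

**Step 3: (Directions)** Choose $j\in\{0,\dots,n\}$ such that $[2^{\lambda_j},2^{\lambda_{j+1}})$ contains none of the $n$ values $\sigma_i$, $i\in B$. Let $I=\{i\in B\mid\sigma_i<2^{\lambda_j}\}$. For $i\in I$, let $s_i$ be the power of two with $s_i\le\sigma_i<2s_i$. These choices depend only on the node. Run the Direction Algorithm on (10), and set

$$\ell_k(\beta,c)=4^n\sum_{i\in I}\frac{(a_i^Tu_k)\,b_i}{s_i^2}+v_k^Tc.$$

**Step 4: (Rounding)** Apply (R) successively with all pairs $(\pi_k,\lfloor\ell_k+h\rfloor)$, where $h\in\mathbb Z$ and $|h|\le\bar\kappa$.

**Step 5: (Elimination)** Take the system of the leaf, discard the redundant inequalities from Step 2, and make all inequalities nonstrict. Attach the tree of Lemma 5.3 for this system and $f$, with $\omega=(\beta,c,\theta)$.

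**Lemma 5.4** *At every solution of a node obtained in Step 1, and for all $d\in\mathbb R^n$,*

$$\max_{1\le i\le m+n}\frac{|a_i^Td|}{\sigma_i}\le(2^n-1)\max_{i\in B}\frac{|a_i^Td|}{\sigma_i}.$$

Proof: Rescale $w_k$ so that $a_{i_k}^Tw_k=\sigma_{i_k}$. By the choice of $i_k$, we have $|a_i^Tw_k|\le\sigma_i$ for all $i$. The matrix with entries $a_{i_j}^Tw_k/\sigma_{i_j}$ is therefore lower triangular, with unit diagonal and entries in $[-1,1]$.

Write $d=\sum_k\mu_kw_k$. Forward substitution gives $|\mu_k|\le2^{k-1}\max_{i\in B}|a_i^Td|/\sigma_i$. The claim follows from $|a_i^Td|/\sigma_i\le\sum_k|\mu_k|$. ∎

**Lemma 5.5** *For all $\beta\in\mathbb Z^m$ and $c\in\mathbb R^n$, every real solution $x$ of a leaf obtained in Step 4 satisfies $f(x)\le z(\beta,c)$.*

Proof: Suppose $f(x)>z(\beta,c)$, and let $g=Qx+c=c-Hx$. We first show that $(x,g)$ has no improving step $d$ with $\|d\|_\infty\le R$.

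Suppose $d$ is such a step. For $i\in I$, the inequality $N[d]\le1$ gives $|a_i^Td|\le2^{-n}s_i\le2^{-n}\sigma_i$. For $i\in B\setminus I$, relation (11) with $\lambda=\lambda_j$ gives

$$|a_i^Td|\le n2^LR\le2^{-n}2^{\lambda_{j+1}}\le2^{-n}\sigma_i.$$

By Lemma 5.4, $|a_i^Td|<\sigma_i$ for every row, so $a_i^T(x+d)<b_i+1$. Since $a_i^T(x+d)$ and $b_i$ are integers, $x+d\in S(\beta)$. However,

$$f(x+d)=f(x)+g^Td-\tfrac12H[d]\ge f(x)>z(\beta,c),$$

which is impossible.

Proposition 5.1 now provides an index $k$ satisfying (5). By (4),

$$\pi_k^Tx-\ell_k=4^n\sum_{i\in I}\frac{(a_i^Tu_k)(a_i^Tx-b_i)}{s_i^2}-v_k^Tg.$$

For $i\in I$ we have $|a_i^Tx-b_i|<2s_i$, and $N[u_k]\le\kappa^2$ gives $|a_i^Tu_k|\le2^{-n}\kappa s_i$. Hence

$$|\pi_k^Tx-\ell_k|\le2^{n+1}n\kappa+\kappa=\bar\kappa.$$

Thus $\lfloor\pi_k^Tx\rfloor=\lfloor\ell_k+h\rfloor$ for some integer $h$ with $|h|\le\bar\kappa$. Because $\pi_k^Tx$ is not an integer, $x$ lies in a strip omitted in Step 4. This is a contradiction. ∎

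Proof of Theorem 4.1: By Lemma 5.3, Algorithm 2 produces a certificate $\mathcal T$ with at most $n$ products per leaf.

Fix $(\beta,c)$ and an active leaf $\nu$. The ancestor of $\nu$ that was a leaf after Step 4 has a nonempty solution set. The nonstrict system used in Step 5 therefore describes the closure of this set. By Lemma 5.5 and continuity, $f\le z(\beta,c)$ on that closure, so Lemma 5.3 gives $F_\nu\le z(\beta,c)$. Hence $F_{\mathcal T}\le z$, and Proposition 4.1 gives equality.

Step 1 creates at most $(m+n)^n$ leaves, and Step 2 multiplies their number by $O(L^n)$. Below each of these, Step 4 adds $O(1)$ roundings and nodes. Each system in Step 5 has $O(m+n)$ inequalities, so its tree has $O((m+n)^{2n})$ nodes. All steps take polynomial time for fixed $n$. ∎

## 6 Consequences of Strong Duality

In this section $\mathcal T$ is the certificate of Theorem 4.1, and $(\pi_k,\theta_k)$, $k=1,\dots,K$, are all of its roundings.

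### 6.1 Rounded Squares and Complementary Slackness

The inequality $(\pi_k^Tx-\theta_k-\frac12)^2\ge0$ says that $(\pi_k^Tx-\theta_k)(\pi_k^Tx-\theta_k-1)\ge-\frac14$. One Chvátal–Gomory rounding turns it into the split inequality

$$(\pi_k^Tx-\theta_k)(\pi_k^Tx-\theta_k-1)\ge0. \tag{12}$$

By Proposition 3.1, nonnegative combinations of such cuts can leave a gap. When the cuts are imposed as constraints, one finite list suffices.

**Corollary 6.1** *For all $\beta\in\mathbb Z^m$ and $c\in\mathbb R^n$,*

$$z(\beta,c)=\sup\{f(x)\mid x\in S_{LP}(\beta),\ x\text{ satisfies (12) for }k=1,\dots,K\}.$$

Proof: Integer points satisfy (12). Conversely, a point satisfying (12) lies in no strip, so Proposition 4.1 and exactness give $f(x)\le z(\beta,c)$. ∎

**Remark 6.1** Corollary 6.1 fails for cubic objectives, however the thresholds $\theta_k$ are chosen. Consider maximizing

$$-x_4x_1^2+2x_3x_1x_2-x_2^2+x_3x_1-x_2$$

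over $x\in\mathbb Z^4_+$, with right-hand sides that force $x_3=p$ and $x_4=p^2$ for a positive integer $p$. The objective becomes $-(px_1-x_2)(px_1-x_2-1)$. Its integer maximum is $0$, but it equals $1/4$ along a ray with $px_1-x_2=1/2$. Finitely many strips can cover this ray only if one of them has $(\pi_1,\pi_2)$ equal to a nonzero multiple of $(p,-1)$. No finite list serves all $p$.

**Corollary 6.2** *Suppose $z(\beta,c)$ is finite. Let $x\in S(\beta)$, and let $\nu$ be the leaf that it reaches. Then $x$ is optimal if and only if $F_\nu=F_{\mathcal T}(\beta,c)$ and every product $\alpha_j\gamma_j$ at $\nu$ vanishes at $x$.*

Proof: We have $z(\beta,c)-f(x)=(F_{\mathcal T}-F_\nu)+\sum_j\alpha_j\gamma_j$, and all terms on the right are nonnegative. ∎

### 6.2 A Convex Dual

Fix $c\in\mathbb Z^n$. Following the approach of [7, 9], we express (12) by complementarity. Introduce a nonnegative vector $\xi=(x_0,x,s,r^+,r^-,\delta,\delta')$ and the equations

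$$x_0=1,\qquad Gx+s=\beta,\qquad\pi_k^Tx-\delta_k-r_k^++r_k^-=\theta_k,\qquad\delta_k+\delta_k'=1.$$

Write them as $E\xi=\Phi(\beta)$, where $\Phi(\beta)=(1,\beta,\theta,\mathbf 1)$. Define

$$P(\xi)=\sum_k(\delta_k+r_k^+)(\delta_k'+r_k^-),\qquad\tilde f(\xi)=\tfrac12x^TQx+x_0c^Tx.$$

A point $x$ extends to some $\xi\ge0$ with $E\xi=\Phi(\beta)$ and $P(\xi)=0$ exactly when it lies in $S_{LP}(\beta)$ and satisfies (12) for all $k$.

Let $\mathcal Y$ be the set of symmetric matrices $Y$ for which there is a scalar $\rho$ with

$$(E\xi)^TY(E\xi)+\rho P(\xi)-\tilde f(\xi)\ge0\qquad\text{for all }\xi\ge0. \tag{13}$$

Condition (13) is a single copositivity constraint. The set $\mathcal Y$ is convex and does not depend on $\beta$.

**Theorem 6.1** *Let $c\in\mathbb Z^n$ be fixed, and suppose $S_{LP}(\mathbf 0)=\{\mathbf 0\}$. Then for every $\beta\in\mathbb Z^m$,*

$$z(\beta,c)=\inf_{Y\in\mathcal Y}\Phi(\beta)^TY\Phi(\beta).$$

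*If $S(\beta)\ne\emptyset$, then $z(\beta,c)=\frac12\lfloor2\,\Phi(\beta)^TY\Phi(\beta)\rfloor$ for some $Y\in\mathcal Y$.*

Proof: Extending any $x\in S(\beta)$ and applying (13) gives $f(x)\le\Phi(\beta)^TY\Phi(\beta)$ for every $Y\in\mathcal Y$.

For the reverse inequality, fix $\beta$ and a real number $t>z(\beta,c)$. On $\xi\ge0$, define

$$W(\xi)=\|E\xi-x_0\Phi(\beta)\|^2+P(\xi)\ge0.$$

Suppose $W(\xi)=0$. If $x_0=0$, then $x\in S_{LP}(\mathbf 0)$, so $x,s,\delta,\delta'$ all vanish. It follows that $r_k^+=r_k^-$ and $r_k^+r_k^-=0$, and hence $\xi=0$. If $x_0>0$, then Corollary 6.1 applied to $x/x_0$ gives $tx_0^2-\tilde f(\xi)>0$.

Thus $tx_0^2-\tilde f$ is positive at every zero of $W$ on the standard simplex. By compactness and homogeneity, $tx_0^2-\tilde f+\rho W\ge0$ on the nonnegative orthant for large $\rho$.

Since $x_0$ is a coordinate of $E\xi$, we can write $tx_0^2+\rho\|E\xi-x_0\Phi(\beta)\|^2$ as $(E\xi)^TY(E\xi)$ with $\Phi(\beta)^TY\Phi(\beta)=t$. This $Y$ lies in $\mathcal Y$. The last claim follows by taking $t=z(\beta,c)+\frac14$, because $2f$ is integer-valued on $\mathbb Z^n$. ∎

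**Remark 6.2** The function $X\mapsto\inf_{Y\in\mathcal Y}\langle Y,X\rangle$ is superadditive, and $z$ is its value at $X=\Phi(\beta)\Phi(\beta)^T$. In a two-stage model with fixed recourse and a bounded second stage, a matrix $Y$ found for one scenario bounds the recourse value for every scenario and every tender.

### 6.3 Few Rows and Many Columns

The low-rank test instances of [22] have few rows, small coefficients and many columns. For such matrices, $n$ need not be fixed.

**Corollary 6.3** *Fix $m$, $r$ and $\Delta$. Suppose $Q=\mathcal H^TQ_0\mathcal H$, where $\mathcal H\in\mathbb Z^{r\times n}$ and $Q_0$ is an integral symmetric matrix. If all entries of $G$ and $\mathcal H$ lie in $[-\Delta,\Delta]$, then an exact certificate can be constructed in time polynomial in $n$ and $L$.*

Proof: Group the variables according to their columns in $G$ and $\mathcal H$. There are $p\le(2\Delta+1)^{m+r}$ groups. Use (M) to select a largest $c_j$ in each group, which creates at most $n^p$ leaves.

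At such a leaf, let $\bar c_i$ be the selected coefficient of group $i$, and let $\bar x_i$ be the sum of its variables. Keeping only the selected variables gives a QIP with $p$ variables and the same optimal value. Its objective $\bar f$ satisfies

$$\bar f(\bar x)-f(x)=\sum_{i=1}^p\ \sum_{j\text{ in group }i}(\bar c_i-c_j)\,x_j,$$

and all factors are nonnegative at the leaf. Attach the certificate of Theorem 4.1 for the smaller problem, substitute $\bar x$ and $\bar c$, and add this identity at each finite leaf. An active leaf of the resulting tree is also active for the smaller problem, so the certificate is exact. ∎

## 7 Lower Bounds on the Number of Roundings

Fix $n\ge2$. Let $\vartheta_1,\dots,\vartheta_n$ be the conjugates of a totally real algebraic integer of degree $n$, and let $V$ be the matrix with entries $V_{ik}=\vartheta_i^{\,k-1}$. The norm of a nonzero algebraic integer is a nonzero integer, so

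$$\prod_i|(Vx)_i|\ge1\qquad\text{for all }x\in\mathbb Z^n\setminus\{\mathbf 0\}. \tag{14}$$

For $j\in\mathbb Z^n$ with $\sum_ij_i=0$, define

$$Y_i^j=\frac{2^{j_i}}{6n},\qquad\mathcal B_j=\{x\in\mathbb R^n\mid Y_i^j\le(Vx)_i\le2Y_i^j\text{ for all }i\}.$$

The next lemma shows that one direction cannot do much to cover these boxes, even if its strip is moved separately for each box.

**Lemma 7.1** *For every $\pi\in\mathbb Z^n$ and all integers $\theta_j$,*

$$\sum_j\frac{\operatorname{vol}\{x\in\mathcal B_j\mid\theta_j<\pi^Tx<\theta_j+1\}}{\operatorname{vol}\mathcal B_j}=O(1).$$

Proof: We may assume $\pi\ne0$. Write $\pi^Tx=w^TVx$ with $w=V(V^TV)^{-1}\pi$. The matrix $V^TV$ is integral, so (14) gives $\prod_i|w_i|\ge\det(V^TV)^{-n}$. Hence $\prod_i|w_i|Y_i^j\ge c_0$ for a constant $c_0>0$.

Let $\mu_j=\max_i|w_i|Y_i^j$. Integrating along the maximizing coordinate of $Vx$ shows that term $j$ of the sum is at most $\min\{1,1/\mu_j\}$.

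If $\mu_j<2^{e+1}$ for an integer $e\ge0$, then each $|w_i|Y_i^j$ lies between $c_02^{-(n-1)(e+1)}$ and $2^{e+1}$. This leaves $O(e+1)$ choices for each $j_i$. The sum is therefore $O\big(\sum_{e\ge0}2^{-e}(e+1)^n\big)=O(1)$. ∎

**Theorem 7.1** *Fix $n\ge2$, and let $L$ be sufficiently large.*

1. *There is a matrix $G$ with $2n$ rows and entries in $[-2^L,2^L]$ such that every exact certificate for $(G,\mathbf 0)$ has $\Omega(L^{n-1})$ roundings.*
2. *There is a feasible bounded instance $(G,Q,\beta,c)$, with at most $2n$ rows and integer data in $[-2^L,2^L]$, for which covering $\{x\in S_{LP}(\beta)\mid f(x)>z(\beta,c)\}$ requires $\Omega(L^{\lfloor n/2\rfloor})$ strips. Every certificate without a gap at this one $(\beta,c)$ has that many roundings.*

Proof: Let $J$ be a large integer and $D=12n2^J$. Obtain an integral matrix $A$ by rounding the entries of $D^3V$. Write $y=Vx$ and $\tilde y=Ax/D^3$, so that $\|\tilde y-y\|_\infty=O(\|y\|_\infty/D^3)$. For large $J$, it follows that $\|\tilde y-y\|_\infty\le1/(2D)$ whenever $\|y\|_\infty\le D$ or $\|\tilde y\|_\infty\le D$.

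For a vector $u$ with entries at most $D$, consider the polytope

$$\mathcal P(u)=\{x\mid1/D\le\tilde y_i\le u_i\text{ for all }i\}.$$

On $\mathcal P(u)$ we have $0<y_i\le\frac32\tilde y_i$. By (14), every integer point of $\mathcal P(u)$ satisfies

$$\prod_i\tilde y_i\ge(2/3)^n. \tag{15}$$

If $\|j\|_\infty\le J$, then $2/D\le Y_i^j\le D/3$, and therefore

$$\mathcal B_j\subseteq\mathcal P(3Y^j)\subseteq\mathcal P(D\mathbf 1). \tag{16}$$

The two polytopes in (16) are described by the rows of $A$ and $-A$ with integral right-hand sides. One integral translation moves all of them into $\mathbb R^n_+$, and it maps strips to strips with the same direction. We suppress this translation. All data below have absolute value $2^{O(J)}$, so we can take $J=\Omega(L)$.

*Part 1.* On $\mathcal P(3Y^j)$ we have $\prod_i\tilde y_i\le(2n)^{-n}$. By (15), this polytope has no integer point. An exact certificate has value $-\infty$ at its right-hand side. By Proposition 4.1, the strips at that right-hand side, with $c=\mathbf 0$, cover $\mathcal B_j$.

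There are $\Omega(J^{n-1})$ indices $j$ with $\|j\|_\infty\le J$. Each rounding contributes at most one strip for each $j$, always with the same direction. Summing the covered fractions and applying Lemma 7.1 gives the bound.

*Part 2.* Let $n=2k$. For odd $n$, add one variable fixed at zero to the instance in dimension $n-1$. Maximize

$$f(x)=-\sum_{i=1}^k(Ax)_i(Ax)_{i+k}=-D^6\sum_{i=1}^k\tilde y_i\tilde y_{i+k}$$

over the integer points of $\mathcal P(D\mathbf 1)$. The point $(1,0,\dots,0)$ is feasible. By (15), every feasible point has $\tilde y_i\tilde y_{i+k}\ge4/9$ for some $i$. Hence $z\le-\frac49D^6$.

Now take any $j$ with $\|j\|_\infty\le J$ and $j_{i+k}=-j_i$ for $i\le k$. By (16), on $\mathcal B_j$ we have

$$\sum_{i=1}^k\tilde y_i\tilde y_{i+k}\le\frac{k}{4n^2}<\frac49,$$

so $f>z$ there. All $(2J+1)^k$ of these boxes must be covered, which requires $\Omega(J^k)$ strips by Lemma 7.1. The statement about certificates follows from Proposition 4.1. ∎

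**Remark 7.1** For a single bounded instance with a concave objective, the set to be covered is convex and contains no integer point. Lenstra's recursion [19] covers it with a number of strips that depends only on $n$. Part 2 is therefore an effect of nonconvexity.

Herrmann [15] asks whether QIPs are fixed-parameter tractable in $n+m$. Part 2 rules this out for branch-and-bound on arbitrary split disjunctions that prunes only by continuous bounds or infeasibility, even if the continuous problems are solved exactly. It does not settle the question for other algorithms.

## 8 Concluding Remarks

We have shown that every pure QIP with integral matrices has one finite dual certificate that is exact for all integral right-hand sides and all linear objectives. It uses the floors and minima of Gomory functions to distinguish cases, and products of linear inequalities to prove the bounds. Its size is polynomial in fixed dimension and does not depend on the range of right-hand sides.

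The result is structural. Our constants grow very quickly with $n$, and we make no claim of practical efficiency. For two-stage problems, the certificates describe the value functions but do not perform the search for an optimal tender. A natural next step is to generate only the parts of a certificate that such a search visits.

Two questions remain open. First, for fixed $n$ and $m=2n$, the worst-case number of roundings in an exact certificate lies between $\Omega(L^{n-1})$ and $O(L^n)$, and we do not know its order. Second, Lemma 5.5 uses the integrality of all slacks at integer points, so mixed-integer problems need an additional argument.
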